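# Asymptotic behaviour of the empirical Bayes posteriors associated to local maxima of the marginal likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical Bayes posteriors in which the scale of the prior is a critical point of the marginal likelihood, not necessarily its global maximiser. The prior is any symmetric log-concave distribution with polynomially decaying covariance spectrum. In Gaussian regression we first find, for every true parameter, the order of the contraction rate at every critical point: it is the oracle rate of Rousseau and Szabó, computed over the scales smaller than that point. We then show, for a general class of concave log-likelihoods, that the EM algorithm started from a large scale reaches the full oracle rate, whether or not it finds the global maximum. The starting point matters. For an $\alpha$-regular Gaussian prior and a Sobolev ball of order $\beta\le\alpha+1/2$, the rate is $n^{-\beta/(2\beta+1)}$ from above, but only $n^{-\beta/(2\alpha+2\beta+1)}$, up to logarithms, from below. We apply the results to Laplace and total variation priors and to density estimation.

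## 1. Introduction

A nonparametric prior usually contains a scale $\tau$ which determines the amount of smoothing. The empirical Bayes approach selects it by maximising the marginal likelihood $m(\tau)$. Outside conjugate models $m(\tau)$ is hard to evaluate, whereas its logarithmic derivative is a posterior expectation. The maximisation is therefore commonly carried out by EM or gradient iterations, as for the Bayesian lasso [15] or in imaging [22]. These methods find critical points, and $m$ can have several local maxima even for Gaussian priors [18, Section 5.4].

Rousseau and Szabó [19] gave a general description of the global maximiser $\hat\tau_n$, the maximum marginal likelihood estimator (MMLE). For a true parameter $\theta_0$, define $\varepsilon_n(\tau)$ by
$$\Pi\big(\|\theta-\theta_0\|\le\varepsilon_n(\tau)\,\big|\,\tau\big)=e^{-n\varepsilon_n^2(\tau)}.\tag{1.1}$$
Under testing and entropy conditions, they show that $\hat\tau_n$ nearly minimises $\varepsilon_n(\tau)$, and that the minimum $\varepsilon_{n,0}$ governs the contraction of the posterior. This theory has been carried over to $p$-exponential priors [2] and nonlinear inverse problems [9], and a variational approach is given in [24]. All these results concern global maximisers. Early stopping over a sequence of models is studied in [14]. For Gaussian priors in white noise, [20] and [12] analyse the explicit derivative of $\log m$, and their computations also exclude strongly undersmoothing critical points. This conjugate case is the closest earlier work that we know of.

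In this paper we ask what the function $\varepsilon_n(\cdot)$ says about the other critical points. The method of [19] determines $\log m$ up to multiplicative constants, which leaves the sign of its derivative open. Indeed, the conditions of [19] allow badly undersmoothing local maxima (Remark 2.2).

For scale families of log-concave priors there is a simple answer. In Gaussian regression, with high probability and simultaneously for all critical points $\tau$, the posterior radius around $\theta_0$ is of the exact order
$$\inf_{\tau'\le\tau}\varepsilon_n(\tau'),\tag{1.2}$$
up to an additive term $\sqrt{(\log n)/n}$. A local maximum can thus oversmooth, but it cannot undersmooth, and the largest one always has the oracle rate. No independence between coordinates and no testing or entropy condition is needed. The conclusion about the largest critical point extends to concave log-likelihoods with a rough quadratic expansion.

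The proof has two parts. A transport inequality shows that, at a critical point, pulling posterior draws towards $\theta_0$ cannot raise the log-likelihood at a rate above $n\varepsilon_n^2(\tau')$, for any $\tau'\le\tau$. Differential inequalities in the signal to noise ratio then show that, at an undersmoothing scale, this rate is of the order of the effective dimension. The second part borrows ideas from stochastic localisation [8, 6, 10].

Section 2 states the general results. Section 3 applies them to regression and density estimation and quantifies the cost of starting from a small scale. The theorems are proved in Section 4, and the lemmas and propositions in the appendices.

### 1.1. Notations and setup

As for the Gaussian priors of [19], the parameter has $n$ coordinates. We equip $\mathbb R^n$ with a Euclidean norm $\|\cdot\|$ and assume $\|\theta_0\|\le L$. The observation $\mathbf x_n$ has density $p^n_{\theta_0}$, and $\ell(\theta)=\log(p_\theta^n/p_{\theta_0}^n)(\mathbf x_n)$. In the *Gaussian model*, $\mathbf x_n=\theta_0+Z/\sqrt n$ with $Z$ standard normal, so that $\ell$ equals
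$$\ell^G(\theta)=\langle Z,u\rangle-\|u\|^2/2,\qquad u=\sqrt n(\theta-\theta_0).\tag{1.3}$$

The prior $\Pi(\cdot|\tau)$ is the law of $\tau W$, for a random vector $W$ which may depend on $n$. We write $\hat\theta_\tau$ for the posterior mean and set
$$m(\tau)=\int e^{\ell}\,d\Pi(\cdot|\tau),\qquad \rho(\tau)=nE\big[\|\theta-\theta_0\|^2\,\big|\,\mathbf x_n,\tau\big],$$
$$s(\tau)=\frac{d\log m(\tau)}{d\log\tau}=E\big[\langle\nabla\ell(\theta),\theta\rangle\,\big|\,\mathbf x_n,\tau\big].$$
A *critical point* is a zero of $s$. The Kullback–Leibler divergence is $\mathrm{KL}$ and the quadratic Wasserstein distance is $d_2$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the constants in the assumptions. Throughout, $n$ is large enough in terms of these.

## 2. Asymptotic behaviour of the critical points, their posterior distributions and the EM algorithm

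We make two assumptions on the prior.

- **(A1)** $W$ has a symmetric log-concave density on $\mathbb R^n$.
- **(A2)** For some $\alpha>0$, the eigenvalues $\sigma_1^2\ge\dots\ge\sigma_n^2$ of its covariance matrix satisfy $L^{-1}\le j^{\alpha+1/2}\sigma_j\le L$.

The Gaussian prior with $\sigma_j=j^{-\alpha-1/2}$ is the prior (T2) of [19]. Define the effective dimension and the range of scales by
$$k(\tau)=(n\tau^2)^{1/(2\alpha+1)},\qquad \Lambda_n=[\underline\tau_n,\bar\tau_n]=\{\tau:1\le k(\tau)\le\bar k_n\},$$
where $\log n\le\bar k_n\le n/\log n$. Put
$$\phi(\tau)=n\varepsilon_n^2(\tau)+\log n,\qquad \phi_-(\tau)=\min_{\underline\tau_n\le\tau'\le\tau}\phi(\tau').$$
The oracle rate and the oracle set are given by
$$n\varepsilon_{n,0}^2=\min_{\Lambda_n}\phi,\qquad \Lambda_0(M)=\{\tau\in\Lambda_n:\phi(\tau)\le Mn\varepsilon_{n,0}^2\}.$$
The MMLE is taken over $\Lambda_n$. Finally, let
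$$\tau_n^*=\max\{\tau\in\Lambda_n:s(\tau)\ge0\},$$
with $\tau_n^*=\underline\tau_n$ if the set is empty. Unless it is an endpoint, $\tau_n^*$ is the largest critical point.

### 2.1. Contraction rate at every critical point

**Theorem 2.1.** *Consider the Gaussian model under (A1) and (A2). There are $c,C,M>0$, depending only on $\alpha$ and $L$, such that with probability at least $1-1/n$ the following hold for all $\tau\in\Lambda_n$.*

*(i) $c\phi(\tau)-C\log n\le-\log m(\tau)\le C\phi(\tau)$, and $\rho(\tau)\le C\phi(\tau)$.*

*(ii) If $\phi(\tau)\ge M\phi_-(\tau)$, then $s(\tau)\le-c\phi(\tau)$.*

*(iii) If $s(\tau)\le0$, then $n\|\hat\theta_\tau-\theta_0\|^2+\log n\ge c\phi(\tau)$.*

*In particular, every critical point satisfies*
$$n\|\hat\theta_\tau-\theta_0\|^2+\log n\ \asymp\ \rho(\tau)+\log n\ \asymp\ \phi_-(\tau).$$

Since $\phi_-$ is nonincreasing, the critical points are ordered by their position: up to a constant factor, a larger one is at least as accurate as a smaller one.

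**Corollary 2.1.** *On the event of Theorem 2.1, the points $\hat\tau_n$, $\tau_n^*$ and all critical points between them lie in $\Lambda_0(C)$. If $\log n\ll n\varepsilon_{n,0}^2\ll\bar k_n$, then, uniformly over these points,*
$$\Pi\big(c\,\varepsilon_{n,0}\le\|\theta-\theta_0\|\le C\varepsilon_{n,0}\,\big|\,\mathbf x_n,\tau\big)\to1.$$

**Remark 2.1.** The lower bound in [19, Theorem 2.2] needs an extra small ball condition, verified there for (T2) when the truth has regularity at least $\alpha+1/2$. In (iii) the sign of $s$ takes its place. Some condition is necessary. For (T2) with $\theta_0=(1,0,\dots,0)$ and $k=k(\tau)=n^{1/(4\alpha+3)}$, the conjugate formulas give $E\rho(\tau)\asymp k$, while $n\varepsilon_n^2(\tau)\asymp k^{2\alpha+2}$.

**Remark 2.2.** The sieve prior (T1) of [19] behaves differently. With standard normal coefficients and $\theta_0=0$, adding coordinate $j$ raises the marginal likelihood exactly when $Z_j^2>(1+1/n)\log(1+n)$. These events are independent and have probability of order $(n\log n)^{-1/2}$. If dimensions up to order $n/\log n$ are allowed, the largest local maximiser is therefore also of order $n/\log n$.

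### 2.2. Concave log-likelihoods

For other models we use the following conditions.

- **(B1)** $\ell$ is concave and continuously differentiable, and $\|\nabla\ell\|\le n^L$.
- **(B2)** There are convex sets with $0\in\mathcal W_n\subset\{\|w\|\le n^L\}$ and $-\log P(W\notin\mathcal W_n)/\bar k_n\to\infty$.
- **(B3)** The data can be coupled with a standard normal vector $Z$ so that, for every $A>0$,
$$\sup_{\tau\in\Lambda_n:\ \phi(\tau)\le A\bar k_n}\ \ \sup_{\theta\in\tau\mathcal W_n:\ \|u\|^2\le A\phi(\tau)}\frac{|\ell(\theta)-\ell^G(\theta)|}{\phi(\tau)}\to0\quad\text{in probability}.$$

In (B3) the remainder need only be small relative to $\phi(\tau)$. It may diverge, and no expansion of derivatives is required.

**Theorem 2.2.** *Assume (A1), (A2) and (B1)–(B3). Then, for suitable constants and with probability tending to one, assertion (ii) of Theorem 2.1 holds for all $\tau\in\Lambda_n$. If also $n\varepsilon_{n,0}^2=o(\bar k_n)$, then $P(\tau_n^*\in\Lambda_0(C))\to1$ and, for each fixed $M'\ge1$,*
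$$\sup_{\tau\in\Lambda_0(M')}\Pi\big(\|\theta-\theta_0\|>C\sqrt{M'}\,\varepsilon_{n,0}\,\big|\,\mathbf x_n,\tau\big)\to0\quad\text{in probability}.$$

### 2.3. Contraction rate of the EM iterates

The EM update has a closed form under one more condition.

- **(C1)** The density of $W$ is proportional to $e^{-U}$, where $U$ is finite and $U(aw)=|a|^pU(w)$ for some $p\ge1$.

Then $s(\tau)=p\tau^{-p}E[U(\theta)|\mathbf x_n,\tau]-n$, and the update is
$$\tau_{i+1}^p=\frac pnE[U(\theta)|\mathbf x_n,\tau_i]=\tau_i^p\Big(1+\frac{s(\tau_i)}n\Big),\tag{2.1}$$
followed by projection onto $\Lambda_n$.

**Corollary 2.2.** *Assume (C1), together with either the conditions of Theorem 2.1 or all those of Theorem 2.2. Started at $\bar\tau_n$, the iterates (2.1) decrease to $\tau_n^*$. With probability tending to one, $\tau_i\in\Lambda_0(C)$ for all $i\ge C\varepsilon_{n,0}^{-2}$, and the corresponding posteriors contract at rate $\varepsilon_{n,0}$.*

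**Remark 2.3.** The corollary assumes exact E-steps. We prove the lower bound (iii) only in the Gaussian model, and we do not treat the regularity hyper-parameter (T3) of [19].

## 3. Application to regression and density estimation

### 3.1. Deriving $\varepsilon_n(\tau)$ for log-concave priors

In the proof of Theorem 2.1, (A2) enters only through the next lemma.

**Lemma 3.1.** *Under (A1) and (A2), for $1\le j\le n$,*
$$P(\|W\|\le Cj^{-\alpha})\ge e^{-Cj},\qquad \sup_yP(\|W-y\|\le cj^{-\alpha})\le e^{-j}.\tag{3.1}$$
*On $\Lambda_n$, the function $\varepsilon_n$ is bounded by $C$ and is $C$-Lipschitz in $\log\tau$. Moreover,*
$$k(\tau)\lesssim\phi(\tau)\lesssim\phi(\tau')+k(\tau)\qquad\text{for }\tau'\le\tau\text{ in }\Lambda_n.\tag{3.2}$$

A *series prior* has $W_j=j^{-\alpha-1/2}\xi_j$, with independent $\xi_j$ of density proportional to $e^{-|x|^p/p}$ and $1\le p\le2$. It satisfies (A1), (A2) and (C1). Let $\mathcal S_\beta(L)=\{\theta:\sum_jj^{2\beta}\theta_j^2\le L\}$. Bounds of the following type are known [19, 2], and we include the short proof.

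**Lemma 3.2.** *For a series prior, if $\theta_0\in\mathcal S_\beta(L)$, $0<\beta\le\alpha+1/2$ and $\bar k_n\ge n^{1/(2\beta+1)}$, then $\varepsilon_{n,0}\lesssim n^{-\beta/(2\beta+1)}$.*

### 3.2. Application to the nonparametric regression model

The model $x_i=f_0(t_i)+Z_i$, $i\le n$, is the Gaussian model with $\theta=(f(t_i))_i/\sqrt n$, written in any orthonormal basis. So is the white noise model truncated at level $n$.

The posterior need not factorise in any basis. For example, the total variation prior is $f(t_i)=\tau n^{-1/2}\sum_{j\le i}\xi_j$, with independent Laplace variables $\xi_j$. The summation matrix has singular values $[2\sin\{(2j-1)\pi/(4n+2)\}]^{-1}\asymp n/j$. Hence Theorem 2.1 and both corollaries apply, with $\alpha=1/2$ and $p=1$.

The next proposition compares the two natural ways of starting the algorithm.

**Proposition 3.1.** *Consider the Gaussian model with a series prior, $\bar k_n=n/\log n$ and $0<\beta\le\alpha+1/2$. Each of the following holds with probability tending to one.*

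*(a) Uniformly over $\theta_0\in\mathcal S_\beta(L)$, the posterior at the limit of EM started from $\bar\tau_n$ contracts at rate $n^{-\beta/(2\beta+1)}$.*

*(b) If $p=2$, then uniformly over $\theta_0\in\mathcal S_\beta(L)$, the posterior at every fixed point of EM contracts at rate $(n/\log n)^{-\beta/(2\alpha+2\beta+1)}$.*

*(c) If $p=2$, there are $\theta_0=\theta_0^{(n)}\in\mathcal S_\beta(L)$ and $a>0$ such that $m$ has an interior local maximum in $\{\tau:k(\tau)\le a\log n\}$, and EM started in this set never leaves it. Uniformly on this set, the posterior mass of*
$$\big\{\|\theta-\theta_0\|\le c\,(n\log^{2\alpha+1}n)^{-\beta/(2\alpha+2\beta+1)}\big\}$$
*tends to zero.*

A smoother base prior thus widens the range of adaptation from above, but worsens the rate from below.

### 3.3. Application to density estimation

Let the observations be i.i.d. on $[0,1]$ with density $f_{\theta_0}\propto\exp(\sum_{j\ge1}\theta_{0,j}\psi_j)$, where $1,\psi_1,\psi_2,\dots$ is a uniformly bounded orthonormal basis.

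**Proposition 3.2.** *Take a series prior with $\alpha>1/2$, and let $\bar k_n=\sqrt n/(\log n)^a$ with $a>2+1/(2\alpha-1)$. Let $\theta_0\in\mathcal S_\beta(L)$ with $1/2<\beta\le\alpha+1/2$. Then the conclusions of Theorem 2.2 and Corollary 2.2 hold for the $\ell_2$ norm. In particular, EM started from $\bar\tau_n$ gives the contraction rate $n^{-\beta/(2\beta+1)}$.*

Up to logarithms, $\bar\tau_n$ is the endpoint $n^{\alpha/2-1/4}$ used in [19, Proposition 3.4] for the global maximiser with a Gaussian prior.

## 4. Proofs

### 4.1. Preliminary lemmas

We use two standard facts.

- **(F1)** Let $\Pi$ be log-concave, and let $(X,X')$ be the $d_2$-optimal coupling of two laws with densities and finite second moments. Then $a\mapsto\mathrm{KL}(\mathrm{law}((1-a)X+aX')\,\|\,\Pi)$ is convex on $[0,1]$. See [13] and [3, Theorem 9.4.10].
- **(F2)** Let $Q$ have density $e^{-\|u\|^2/2}$ times a log-concave function. Then $\mathrm{Var}_Q\,g\le E_Q\|\nabla g\|^2$ and $d_2^2(P,Q)\le2\,\mathrm{KL}(P\|Q)$. For 1-Lipschitz $g$, $Q(|g-E_Qg|>t)\le2e^{-t^2/2}$. See [4].

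The first lemma is a rescaled form of the "above the tangent" inequality of [7].

**Lemma 4.1.** *Assume (A1), and either (B1) or the Gaussian model. Let $\gamma=\tau/\tau'\ge1$, and let $Q$ be the posterior at $\tau$. Let $\theta'$ have the law $\Pi(\cdot|\tau')$ conditioned on $\|\theta'-\theta_0\|\le\varepsilon_n(\tau')$. Given the data, $\theta'$ can be coupled with $\theta\sim Q$ so that*
$$\mathrm{KL}(Q\|\Pi(\cdot|\tau))+(\gamma-1)s(\tau)+\gamma E\langle\nabla\ell(\theta),\theta'-\theta\rangle\le n\varepsilon_n^2(\tau').\tag{4.1}$$

We write $u'=\sqrt n(\theta'-\theta_0)$. The coupling depends on the data, but the law of $u'$ does not.

For a log-concave law $\nu$ with a density on $\mathbb R^n$, put
$$F(z)=\log\int e^{\langle z,u\rangle-\|u\|^2/2}\,d\nu(u),\qquad b=\nabla F,\qquad\Gamma=\nabla^2F,\qquad\delta=\langle z,b\rangle-\operatorname{tr}\Gamma.$$
Thus $b$ and $\Gamma$ are the mean and covariance of the tilted law. We evaluate these functions at a standard normal $Z$ and set
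$$K=-EF,\qquad R=E\|b\|^2,\qquad V=E\operatorname{tr}\Gamma.$$
A subscript $\lambda$ means that $\nu$ is replaced by its image under $u\mapsto\lambda u$.

**Lemma 4.2.** *We have $R\le28K$ and, for $\lambda\ge1$,*
$$K_\lambda-K=\int_1^\lambda R_v\,\frac{dv}v,\qquad\lambda^{-2}R\le R_\lambda\le\lambda^{28}R,\tag{4.2}$$
$$\sqrt V\le\lambda^{-1}\sqrt{V_\lambda}+\lambda^{13}\sqrt R.\tag{4.3}$$
*For a universal $C$ and every $t\ge1$, with probability at least $1-Ce^{-t}$,*
$$|F+K|+\big|\|b\|^2-R\big|+|\delta|\le C(\sqrt{Rt}+t),\qquad\operatorname{tr}\Gamma\le C(V+t).\tag{4.4}$$

From now on $\nu$ is the law of $\sqrt n(\tau W-\theta_0)$. In the Gaussian model this gives
$$F=\log m(\tau),\qquad b=\sqrt n(\hat\theta_\tau-\theta_0),\qquad\rho=\|b\|^2+\operatorname{tr}\Gamma.$$
A superscript $0$ denotes the same quantity with $\theta_0$ replaced by $0$ and with the same $Z$.

**Lemma 4.3.** *Under (A1) and (A2), uniformly over $\tau\in\Lambda_n$,*
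$$R+V\lesssim K\asymp n\varepsilon_n^2(\tau),\qquad K^0\asymp R^0\asymp k(\tau),\qquad R^0\le2R+8(K-K^0).$$

### 4.2. Proof of Theorem 2.1

Take a grid of $\Lambda_n$ which contains both endpoints, has mesh at most $n^{-3}$ in $\log\tau$, and has $O(n^3\log n)$ points. By a union bound, the following hold together with probability at least $1-1/n$:

- the bounds (4.4), with $t=6\log n$, at all grid points and for both $\theta_0$ and $0$;
- $|\langle Z,Eu'\rangle|\le C\phi(\tau')$ at all grid points $\tau'$;
- $\|Z\|\le2\sqrt n$.

The second item uses that $Eu'$ is deterministic, with $\|Eu'\|^2\le n\varepsilon_n^2(\tau')$. We work on this event and first let $\tau$ be a grid point. Assertion (i) follows at once from (4.4) and Lemma 4.3.

*Proof of (iii).* Put $\mu=\sqrt n\theta_0$. Then
$$s=E[\langle Z-u,\mu+u\rangle\,|\,\mathbf x_n,\tau]=\langle\mu,Z-b\rangle+\delta-\|b\|^2.$$
For fixed $Z$,
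$$F=\|Z\|^2/2+\log E_W\exp(-\|\sqrt n\tau W-\mu-Z\|^2/2).$$
By Prékopa's theorem this is concave in $\mu$, and its gradient is $b-Z$. Therefore
$$F^0-F\le\langle\mu,Z-b\rangle=s+\|b\|^2-\delta.$$
By (4.4),
$$K-K^0\le s+R+C\sqrt{(R+R^0)\log n}+C\log n.$$
Insert this in the last inequality of Lemma 4.3 and absorb the square root. This gives $R^0\lesssim R+s^++\log n$, where $s^+=\max(s,0)$. Since $K^0\lesssim R^0$, the preceding display gives the same bound for $K$. Hence
$$\phi(\tau)\lesssim R+s^++\log n\lesssim\|b\|^2+s^++\log n.\tag{4.5}$$

*Proof of (ii).* Suppose that $\phi(\tau)\ge M\phi_-(\tau)$. By Lemma 3.1 there is a grid point $\tau'\le\tau$ with $\phi(\tau')\le2\phi(\tau)/M$. For large $M$ we have $\gamma=\tau/\tau'\ge2$, since otherwise (3.2) would give $\phi(\tau)\lesssim\phi(\tau')$. In the coupling of Lemma 4.1,
$$E\langle\nabla\ell(\theta),\theta'-\theta\rangle=E\langle Z-u,u'-u\rangle=\|b\|^2-\delta+\langle Z,Eu'\rangle-E\langle u,u'\rangle.\tag{4.6}$$
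Here $|E\langle u,u'\rangle|\le\sqrt{\rho\,\phi(\tau')}$. Also $R+\rho\lesssim\phi(\tau)$ and $\log n\le\phi(\tau)/M$. Dividing (4.1) by $\gamma$ and using (4.4), we obtain
$$(1-1/\gamma)\,s\le-R+CM^{-1/2}\phi(\tau).\tag{4.7}$$
In particular $s^+\le2CM^{-1/2}\phi(\tau)$. For large $M$, (4.5) then yields
$$R\ge c\,\phi(\tau),\tag{4.8}$$
with $c$ independent of $M$. Returning to (4.7) and increasing $M$ proves (ii).

*Extension to all $\tau$.* Write $\vartheta=\sqrt n\theta$ and $Y=\mu+Z$, and let $Q$ be the posterior. By (3.1), a ball $\{\|\vartheta\|\le C\sqrt n\}$ has prior mass at least $e^{-Cn}$. Hence
$$E_Qe^{\|\vartheta-Y\|^2/2}=\Big(\int e^{-\|\vartheta-Y\|^2/2}\,d\Pi(\theta|\tau)\Big)^{-1}\le e^{Cn},$$
and so $E_Q\|\vartheta\|^4\lesssim n^2$. For a polynomial $g$,
$$\frac{d\,E_Qg(\vartheta)}{d\log\tau}=E_Q\langle\nabla g(\vartheta),\vartheta\rangle+\mathrm{Cov}_Q\big(g(\vartheta),\langle Y-\vartheta,\vartheta\rangle\big).$$
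It follows that $F$, $s$, $\rho$ and $\|b\|^2$ are $O(n^2)$-Lipschitz in $\log\tau$. The same argument applies to $F_\lambda$ for $1\le\lambda\le2$. These quantities therefore vary by $o(1)$ within a grid cell, and so does $\phi$, by Lemma 3.1. Thus (i), (ii) and the bound $\phi\lesssim\|b\|^2+s^++\log n$ extend to $\Lambda_n$ after a change of constants. ∎

### 4.3. Proof of Corollary 2.1

Comparing $m(\hat\tau_n)$ with the value of $m$ at a minimiser of $\phi$, we get $\hat\tau_n\in\Lambda_0(C)$ from (i). By (ii), every $\tau\ge\hat\tau_n$ with $s(\tau)\ge0$ satisfies $\phi(\tau)\le M\phi(\hat\tau_n)$. Since $m$ decreases strictly to the right of $\tau_n^*$, we have $\tau_n^*\ge\hat\tau_n$, and the first claim follows.

If $n\varepsilon_{n,0}^2\ll\bar k_n$, then (3.2) and (ii) give $s(\bar\tau_n)<0$. All the points in question then have $s\le0$, so $\rho\asymp n\varepsilon_{n,0}^2$ by (i) and (iii). Finally, (F2) bounds the posterior variance of $\|u\|$ by one. ∎

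### 4.4. Proof of Theorem 2.2

Let $Q$ be the posterior at $\tau$. Let $Q^G$ and $F$ be the posterior and the log marginal likelihood built from $\ell^G$. We work on the event of Section 4.2, intersected with events of probability tending to one. We write $\phi=\phi(\tau)$, and all estimates are uniform over $\tau$ with $\phi=O(\bar k_n)$.

*Step 1: comparison of the posteriors.* Bound a supremum over $\tau$ by the initial value plus the integral of the absolute derivative. With $Ee^{\ell(\theta)}\le1$ and (B1), this gives
$$E\sup_{\tau\in\Lambda_n}\big(e^{\ell(\tau w)}+e^{\ell^G(\tau w)}\big)\le n^C(1+\|w\|).$$
This bound also justifies differentiating $m$ under the integral. By (A2) and the comparison of moments for log-concave laws, $E\|W\|^4\lesssim1$. The Cauchy–Schwarz and Markov inequalities and (B2) then give $A_n\to\infty$ such that, with probability tending to one,
$$\int_{\mathcal W_n^c}(1+\|w\|)\sup_{\tau\in\Lambda_n}\big(e^{\ell(\tau w)}+e^{\ell^G(\tau w)}\big)\,dP_W(w)\le e^{-A_n\bar k_n}.\tag{4.9}$$

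We claim that there is $C_0=C_0(\alpha,L)$ with the following property. Fix $a>0$ and $A\ge1$. Suppose that a set $\mathcal G\subset\{\|u\|^2\le A\phi\}$ satisfies $Q^G(\mathcal G^c)\le e^{-a\phi}$, and that $a\phi\ge C_0\log n$. Then
$$\log m(\tau)=F+o(\phi),\qquad\int_{(\mathcal G\cap\tau\mathcal W_n)^c}(1+\|\theta\|)\,dQ\le n^{-L-2}.\tag{4.10}$$

To see this, let $\mathcal U_v=\{\theta\in\tau\mathcal W_n:\|u\|\le v\sqrt{A\phi}\}$. From (4.9) and $F\ge-C\phi$ we have $Q^G(\mathcal U_1)\ge1/2$. Condition (B3) on $\mathcal U_2$ therefore gives
$$\int_{\mathcal U_1}e^\ell\,d\Pi(\cdot|\tau)=e^{F+o(\phi)},\qquad\frac{Q(\mathcal U_2\setminus\mathcal G)}{Q(\mathcal U_1)}\le e^{-a\phi/2}.$$
In particular $Q(\mathcal U_2)/Q(\mathcal U_1)\le1+e^{-a\phi/2}$. Since $Q$ is log-concave, $v\mapsto\log Q(\mathcal U_v)$ is concave. As $\mathcal U_v=\tau\mathcal W_n$ for $v=n^C$, we get
$$\log\frac{Q(\tau\mathcal W_n)}{Q(\mathcal U_1)}\le n^Ce^{-a\phi/2}.$$
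The complement of $\tau\mathcal W_n$ is controlled by (4.9) and $m(\tau)\ge e^{-C\phi}$. This proves (4.10) for large $C_0$.

By Theorem 2.1(i) and (F2), we can fix $A$ so that $\mathcal G_0=\{\|u\|^2\le A\phi\}$ meets the conditions of the claim with $a=C_0$. This proves the last assertion of the theorem, and it gives
$$c\phi-C\log n\le-\log m(\tau)\le C\phi.\tag{4.11}$$

*Step 2: the sign of $s$.* Suppose that $\phi\ge M\phi_-(\tau)$. For large $M$, (3.2) gives $\phi\lesssim\bar k_n$, so Step 1 applies. Write the constant in (4.8) as $16c_1$, with $c_1\le1$, and set $\eta=c_1/(2A)$.

At grid points, (4.2) gives $K_{1+\eta}-K\ge\eta R/8\ge2c_1\eta\phi$. Apply (4.4) also to $F_{1+\eta}$ on the grid, and interpolate as in Section 4.2. For large $M$ we obtain
$$E_{Q^G}\exp\big\{\eta(\langle Z,u\rangle-\|u\|^2)-\eta^2\|u\|^2/2\big\}=e^{F_{1+\eta}-F}\le e^{-c_1\eta\phi}.$$
Let
$$\mathcal G=\mathcal G_0\cap\{\|u\|^2-\langle Z,u\rangle\ge c_1\phi/2\}.$$
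Markov's inequality gives $Q^G(\mathcal G_0\setminus\mathcal G)\le e^{-c_1\eta\phi/4}$. Since $\phi\ge M\log n$, (4.10) holds for $\mathcal G$ when $M$ is large.

Choose a grid point $\tau'\le\tau/2$ with $\phi(\tau')\le2\phi/M$, as before, and use the coupling of Lemma 4.1. Suppose that $\theta\in\mathcal G\cap\tau\mathcal W_n$ and $\theta'\in\tau\mathcal W_n$. Then the segment between them lies in $\mathcal U_1$. By concavity and (B3),
$$\begin{aligned}
\langle\nabla\ell(\theta),\theta'-\theta\rangle&\ge\frac4\eta\Big\{\ell\Big(\theta+\frac\eta4(\theta'-\theta)\Big)-\ell(\theta)\Big\}\\
&=\langle Z-u,u'-u\rangle-\frac\eta8\|u'-u\|^2+o(\phi)\\
&\ge\frac{c_1\phi}4+\langle Z,u'\rangle-\sqrt{A\phi\,\phi(\tau')}+o(\phi).
\end{aligned}$$
Since $\tau'\mathcal W_n\subset\tau\mathcal W_n$, we have
$$P(\theta'\notin\tau\mathcal W_n)\le e^{\phi(\tau')}P(W\notin\mathcal W_n)\le n^{-L-2}.$$
By this bound, (4.10) and (B1), the remaining pairs $(\theta,\theta')$ contribute $o(1)$ to the expectations of both sides. As $|\langle Z,Eu'\rangle|\lesssim\phi/M$, it follows for large $M$ that $E\langle\nabla\ell(\theta),\theta'-\theta\rangle\ge c_1\phi/8$. Now (4.1) gives $s(\tau)\le-c_1\phi/16$.

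*Step 3: the position of $\tau_n^*$.* Let $\tau_o$ minimise $\phi$. If $\tau_n^*>\tau_o$, then $s(\tau_n^*)\ge0$, and Step 2 gives $\tau_n^*\in\Lambda_0(M)$. If $\tau_n^*\le\tau_o$, then $m$ decreases on $[\tau_n^*,\tau_o]$. Suppose in this case that $\phi(\tau_n^*)>M_1\phi(\tau_o)$. By continuity, some $\tau$ in this interval has $\phi(\tau)=M_1\phi(\tau_o)=o(\bar k_n)$. For a large constant $M_1$, (4.11) gives $m(\tau)<m(\tau_o)$, a contradiction. ∎

### 4.5. Proof of Corollary 2.2

The derivative of $E[U(\theta)|\mathbf x_n,\tau]$ with respect to $-\tau^{-p}$ is a variance. The projected EM map is therefore continuous and nondecreasing. Its largest fixed point is $\tau_n^*$, so the iterates started at $\bar\tau_n$ decrease to $\tau_n^*$.

We know that $\phi_-(\tau_i)\le\phi(\tau_n^*)\lesssim n\varepsilon_{n,0}^2$. As long as $k(\tau_i)>M_1n\varepsilon_{n,0}^2$, with $M_1$ large, (3.2) and (ii) give $s(\tau_i)\le-ck(\tau_i)$. By (2.1), either $\tau_{i+1}=\underline\tau_n$ or
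$$1/k(\tau_{i+1})\ge1/k(\tau_i)+c/n.$$
Hence $k(\tau_i)\le M_1n\varepsilon_{n,0}^2$ for all $i\ge C\varepsilon_{n,0}^{-2}$. For these $i$, (3.2) with $\tau'=\tau_n^*$ gives $\tau_i\in\Lambda_0(C)$. Contraction follows from Theorem 2.1(i) and (F2), or from Theorem 2.2. ∎

## Appendix A. Proof of the lemmas

We use repeatedly the following consequence of (1.1):
$$\Pi(\|u\|^2\le a\,|\,\tau)\ge e^{-a'}\quad\Longrightarrow\quad n\varepsilon_n^2(\tau)\le\max(a,a').\tag{A.1}$$

### A.1. Proof of Lemma 3.1

Work in an eigenbasis of the covariance matrix, and put $\zeta=(W_i/\sigma_i)_{i\le j}$. With probability at least $1/2$, both $\|\zeta\|\le2\sqrt j$ and $\sum_{i>j}W_i^2\le Cj^{-2\alpha}$. On this event, the first $j$ coordinates of $W$ lie in the ellipsoid with semi-axes $2Lj^{-\alpha}(j/i)^{\alpha+1/2}$. By comparing volumes, the event is covered by at most
$$3^j\prod_{i\le j}(j/i)^{\alpha+1/2}\le e^{Cj}$$
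balls of radius $Cj^{-\alpha}$. One of them has mass at least $e^{-Cj}/2$. By Anderson's inequality, so does the centred ball of the same radius.

For the second bound we use the slicing theorem: a symmetric log-concave density on $\mathbb R^j$ with identity covariance is bounded by $C^j$, for a universal $C$. This is proved in [11], and the passage from convex bodies to densities is in [5]. For series priors the bound is immediate. The event $\|W-y\|\le cj^{-\alpha}$ confines $\zeta$ to a ball of radius $cL\sqrt j$, whose volume is at most $(Cc)^j$. Taking $c$ small completes the proof of (3.1).

Since $\sqrt n\tau=k^{\alpha+1/2}$, (3.1) has two consequences. For $1\le k\le n$,
$$\Pi(n\|\theta\|^2\le Ck\,|\,\tau)\ge e^{-Ck}.\tag{A.2}$$
For fixed $a\ge1$ and $\tau\in\Lambda_n$,
$$\sup_y\Pi(n\|\theta-y\|^2\le ca^{-2\alpha}k\,|\,\tau)\le e^{-ak}.\tag{A.3}$$
The first gives $\varepsilon_n\le C$, and the second gives $k\lesssim n\varepsilon_n^2(\tau)$.

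Now let $v=\tau'/\tau\le1$. If $n\|\tau w_0\|^2\le Ck(\tau)$ and $\|\tau'w_1-\theta_0\|\le\varepsilon_n(\tau')$, then
$$\|\tau((1-v)w_0+vw_1)-\theta_0\|\le\sqrt{Ck(\tau)/n}+\varepsilon_n(\tau').$$
By log-concavity, these convex combinations form a set of probability at least $\exp\{-Ck(\tau)-n\varepsilon_n^2(\tau')\}$. With (A.1), this proves (3.2).

Finally, for any $v>0$, $\|\theta-\theta_0\|\le\varepsilon$ implies $\|v\theta-\theta_0\|\le\varepsilon+|v-1|(\varepsilon+L)$. By (A.1), $\varepsilon_n(v\tau)\le\varepsilon_n(\tau)+C|v-1|$, which gives the Lipschitz property. ∎

### A.2. Proof of Lemma 3.2

Take $k(\tau)=k=n^{1/(2\beta+1)}$ and $h_j=\theta_{0,j}\mathbf 1_{\{j\le k\}}$, so that $n\|h-\theta_0\|^2\le Lk$. As in [1], the inequality $|x+y|^p+|x-y|^p\le2|x|^p+2|y|^p$ gives, for symmetric sets $B$,
$$\Pi(h+B|\tau)\ge\Pi(B|\tau)\exp\Big(-\frac1{p\tau^p}\sum_jj^{p(\alpha+1/2)}|h_j|^p\Big).$$
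By Hölder's inequality, the exponent is at most $Cn^{p/2}k^{1-p(\beta+1/2)}=Ck$ in absolute value. Now apply (A.2) and (A.1). ∎

### A.3. Proof of Lemma 4.1

Write $H(\cdot)=\mathrm{KL}(\cdot\|\Pi(\cdot|\tau))$. The law of $\gamma\theta'$ is $\Pi(\cdot|\tau)$ conditioned on a set of mass $e^{-n\varepsilon_n^2(\tau')}$, so its divergence is $n\varepsilon_n^2(\tau')$. Couple $\gamma\theta'$ optimally with $\theta$, and let $Q_a$ be the law of $\theta_a=(1-a)\theta+a\gamma\theta'$.

The posterior maximises $P\mapsto E_P\ell-H(P)$. With (F1), this gives
$$E\{\ell(\theta_a)-\ell(\theta)\}\le H(Q_a)-H(Q)\le a\{n\varepsilon_n^2(\tau')-H(Q)\}.$$
Divide by $a$ and let $a\downarrow0$. By dominated convergence, the left side tends to
$$E\langle\nabla\ell(\theta),\gamma\theta'-\theta\rangle=\gamma E\langle\nabla\ell(\theta),\theta'-\theta\rangle+(\gamma-1)s(\tau).\qquad∎$$

### A.4. Proof of Lemma 4.2

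By (F2), $0\le\Gamma\le I$, and the tilted law has central moments of every order bounded uniformly in $z$ and $\lambda$. This justifies the differentiations and Gaussian integrations by parts below.

*Third moments.* Let $T=\nabla^3F$, the third central moment tensor of the tilted law. For a vector $v$ and a symmetric matrix $B$, Cauchy–Schwarz and the Poincaré inequality in (F2) give
$$|T(v,B)|=\big|\mathrm{Cov}\big(\langle v,u\rangle,(u-b)^\top B(u-b)\big)\big|\le2(v^\top\Gamma v)^{1/2}\|\Gamma^{1/2}B\|_{HS}.\tag{A.4}$$
Hence $\|\Gamma\|_{HS}$ is 2-Lipschitz in $z$, and $\sqrt{\operatorname{tr}\Gamma}$ is 1-Lipschitz. So is $\|b\|$, because $\Gamma\le I$.

Take an eigenbasis of $\Gamma$, with eigenvalues $g_1\ge g_2\ge\cdots$. Applying (A.4) to matrices supported on the indices $\ge i$ gives $\sum_{j,l\ge i}T_{ijl}^2\le4g_i^2$. Classifying triples by their smallest index, we find
$$\|T\|_{HS}^2\le12\|\Gamma\|_{HS}^2.$$
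Inequalities of this kind are due to [6, 10].

Let $\mathcal N=\langle z,\nabla\rangle-\Delta$ and $S=E\|\Gamma\|_{HS}^2$. Integration by parts gives
$$E\langle b,\mathcal Nb\rangle=S,\qquad E\|\mathcal Nb\|^2=S+E\|T\|_{HS}^2\le13S.$$
By Cauchy–Schwarz, $S\le13R$. Also $S\le V$.

*Differential inequalities.* Let a dot denote $\lambda\,\partial/\partial\lambda$. Differentiating under the integral gives
$$\dot F=\mathcal NF-\|b\|^2,\qquad\dot b=\mathcal Nb+b-2\Gamma b.$$
Thus $\dot K=R$, which is a case of the mismatched estimation formula of [21]. Moreover,
$$\dot R=2S+2R-4E\,b^\top\Gamma b\in[-2R,28R].$$
This proves (4.2). Since $Ee^{F_\lambda}=1$, we have $K_\lambda\ge0$ for all $\lambda>0$, and so
$$K\ge\int_0^1R_v\frac{dv}v\ge R\int_0^1v^{27}dv=R/28.$$

Next, $V=E\langle Z,b\rangle$, so that
$$\dot V=2V-2E\operatorname{div}(\Gamma b)=2V-2S-2E\,T(b,I)\ge2V-12\sqrt{RV}.$$
Here we used $S\le\sqrt{13RV}$ and (A.4). For $\lambda\ge1$, the derivative of $\sqrt{V_\lambda}/\lambda$ in $\log\lambda$ is therefore at least $-6\sqrt{R_\lambda}/\lambda\ge-6\lambda^{13}\sqrt R$. Integrating gives (4.3).

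*Concentration.* The Lipschitz bounds and Gaussian concentration give the assertions on $\|b\|^2$ and $\operatorname{tr}\Gamma$. They also give $\|b\|^2+\|\Gamma\|_{HS}^2\le C(R+t)$ with probability at least $1-Ce^{-t}$.

For $q\ge2$, the Maurey–Pisier inequality [16] states that $(E|F-EF|^q)^{1/q}\le C\sqrt q\,(E\|\nabla F\|^q)^{1/q}$. The right side is at most $C(\sqrt{qR}+q)$, and Markov's inequality gives the assertion on $F$.

For $\delta$ we use a change of variables, as in [17]. If $|a|\le1/2$, then $z\mapsto z-ab(z)$ is a diffeomorphism, so
$$E\big[\det(I-a\Gamma)\,e^{a\langle Z,b\rangle-a^2\|b\|^2/2}\big]=1.$$
Since $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$, it follows that
$$E\exp\{a\delta-a^2(\|b\|^2+\|\Gamma\|_{HS}^2)\}\le1.$$
Markov's inequality with $a=\pm\frac12\sqrt{t/(R+t)}$ completes the proof. ∎

### A.5. Proof of Lemma 4.3

Write $r^2=n\varepsilon_n^2(\tau)$, and let $Q$ be the posterior law of $u$. Then
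$$\mathrm{KL}(Q\|\nu)=\langle Z,b\rangle-\rho/2-F,\qquad E\,\mathrm{KL}(Q\|\nu)=K+(V-R)/2.\tag{A.5}$$
By the data processing inequality,
$$Q(B)\ge1/2\quad\Longrightarrow\quad-\log\nu(B)\le2\,\mathrm{KL}(Q\|\nu)+2.\tag{A.6}$$

*Upper bounds.* Combining (4.1) for $\gamma=1$ with (4.6) and (A.5) gives
$$\rho/2-F+\langle Z,Eu'\rangle\le r^2+r\sqrt\rho\le2r^2+\rho/4.$$
Taking expectations,
$$K+(R+V)/4\le2r^2.\tag{A.7}$$

*The null parameter.* By (A.1), (A.2) and (A.7), $K^0+R^0+V^0\lesssim k$ whenever $1\le k\le n$. By (A.5) and Markov's inequality, some value of $Z$ satisfies both $\operatorname{tr}\Gamma^0\le3V^0$ and $\mathrm{KL}(Q^0\|\nu^0)\le Ck$. For that value, (A.6) shows that the ball of radius $\sqrt{6V^0}$ around $b^0$ has $\nu^0$-mass at least $e^{-C'k}$. Then (A.3) with a constant $a>C'$ forces $V^0\gtrsim k$.

When $\theta_0=0$, dilation by $\lambda$ amounts to replacing $\tau$ by $\lambda\tau$. So, for a large enough constant $\lambda$,
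$$\lambda^{-1}\sqrt{V_\lambda^0}\le C\lambda^{-2\alpha/(2\alpha+1)}\sqrt k\le\tfrac12\sqrt{V^0}.$$
By (4.3), $R^0\gtrsim V^0\gtrsim k$. Hence also $K^0\ge R^0/28\gtrsim k$.

*Comparison with the null parameter.* Fix $Z$. Let $Q^\pm$ and $F^\pm$ correspond to the true parameters $\pm\theta_0$. Couple $u^+\sim Q^+$ and $u^-\sim Q^-$ optimally, and let $P$ be the law of $(u^++u^-)/2$. We have
$$\mathrm{KL}(P\|Q^0)-F^0=\mathrm{KL}(P\|\nu^0)-E_P\{\langle Z,u\rangle-\|u\|^2/2\}.$$
The pair $(u^++\sqrt n\theta_0,\ u^--\sqrt n\theta_0)$ is also optimally coupled and has the same midpoint. Applying (F1) to it, together with (A.5) and the parallelogram identity, gives
$$\mathrm{KL}(P\|Q^0)+\tfrac18E\|u^+-u^-\|^2\le F^0-\tfrac12(F^++F^-).$$
By the triangle inequality and (F2), $d_2^2(Q^+,Q^0)$ is at most four times the left side. By symmetry $EF^-=EF^+$, so
$$E\,d_2^2(Q^+,Q^0)\le4(K-K^0).$$
This gives $K\ge K^0$ and $R^0\le2R+8(K-K^0)$. It also gives
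$$R+V\le2(R^0+V^0)+8(K-K^0)\lesssim K.$$

Finally, (A.6) with $B=\{\|u\|^2\le2\rho\}$ and (A.1) give $r^2\le2\rho+2\,\mathrm{KL}(Q\|\nu)+2$. Taking expectations and using $K\ge K^0\gtrsim1$, we get $r^2\lesssim K$. ∎

## Appendix B. Proof of the propositions

### B.1. Proof of Proposition 3.1

Part (a) follows from Corollary 2.2 and Lemma 3.2.

For $p=2$, put $q=2\alpha+1$, $\mu=\sqrt n\theta_0$, $Y=\mu+Z$ and $h_j=k^q/(k^q+j^q)$. Under the posterior, the variables $\sqrt n\theta_j$ are independent with laws $N(h_jY_j,h_j)$. Moreover,
$$s=\sum_j\{h_j(1-h_j)Y_j^2-h_j\},\qquad\sum_jh_j\lesssim k.$$

*(b)* Work on the event of Theorem 2.1, intersected with $\{\max_jZ_j^2\le4\log n\}$. There $s(\bar\tau_n)<0$, so every fixed point has $s\le0$ and $k\le k(\tau_n^*)\lesssim n^{1/(2\beta+1)}$. From $s\le0$ we get $\sum_jh_j(1-h_j)\mu_j^2\lesssim k\log n$. Since $1-h_j=h_j(j/k)^q$ and $k\ge1$, for every $J\ge1$,
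$$\sum_j(1-h_j)^2\mu_j^2\lesssim J^q\log n+nJ^{-2\beta}.$$
Take $J=(n/\log n)^{1/(q+2\beta)}$. The noise and the posterior variance contribute $O(k\log n)$ to $\rho$, which is of smaller order.

*(c)* Let $J=\lceil(n\log^qn)^{1/(q+2\beta)}\rceil$. Take $\mu_1^2=\log^{q+1}n$, $\theta_{0,J}^2=LJ^{-2\beta}/2$, and all other coordinates zero. At $k=a\log n$, with $a$ fixed,
$$Es=\Big(a^{-q}-a\int_0^\infty\frac{dy}{(1+y^q)^2}+o(1)\Big)\log n,\qquad\operatorname{Var}s=O(\log n).$$
Indeed, the signal in coordinate $J$ contributes at most $\mu_J^2h_J=O(1)$ to the mean. With probability tending to one, $s$ is therefore positive for a small fixed $a$ and negative for a large fixed $a$. A local maximum lies in between. Since the EM map is monotone, it sends $\{k\le a\log n\}$ into itself for the larger value of $a$.

On this set $h_J\to0$ uniformly, while $\mu_J^2\to\infty$. Hence the posterior concentrates on $|\theta_J-\theta_{0,J}|\ge|\theta_{0,J}|/2$. ∎

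### B.2. Proof of Proposition 3.2

Since $\|\theta_0\|_1\lesssim1$, the true density is bounded above and away from zero. Since $n\sum_{j>n}\theta_{0,j}^2\to0$, truncating $\theta_0$ at level $n$ changes the law of the data by $o(1)$ in total variation, and $\phi$ by at most a constant factor. We may thus assume that $\theta_0\in\mathbb R^n$.

Let $\Sigma$ be the covariance matrix of $(\psi_j(x_1))_{j\le n}$, and use the norm $\|h\|^2=h^\top\Sigma h$. It is equivalent to the $\ell_2$ nor$\|h\|_2$, uniformly in $n$. Hence (A2) and Lemma 3.2 remain valid, and $n\varepsilon_{n,0}^2=o(\bar k_n)$. Condition (B1) holds because the model is an exponential family with bounded $\psi_j$.

*Condition (B2).* Let $J=\lfloor\sqrt n/\log^2n\rfloor$ and
$$\mathcal W_n=\Big\{w:\ \|w\|_1\le n,\ \sum_{j>J}|w_j|\le C_1J^{1/2-\alpha}\Big\}.$$
For $0\le v\le1$ we have $Ee^{v|\xi_1|/2}\le e^{Cv}$. Also $\sum_{j>J}(J/j)^{\alpha+1/2}\lesssim J$. Chernoff's bound therefore gives $P(W\notin\mathcal W_n)\le2e^{-J}$ for large $C_1$, and $J/\bar k_n\to\infty$.

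*Condition (B3).* Put $G_j=n^{-1/2}\sum_i\{\psi_j(x_i)-E\psi_j(x_1)\}$ and $h=\theta-\theta_0$. For $\|h\|_1\le1$, a Taylor expansion of the cumulant function gives
$$\ell(\theta)=\sqrt n\,G^\top h-n\|h\|^2/2+O(n\|h\|_1\|h\|^2).\tag{B.1}$$

We use the theorem of Zhai [23]. It states that the normalised sum of $n$ centred i.i.d. vectors in $\mathbb R^J$, each of norm at most $B$, is within $d_2$-distance $5\sqrt JB(1+\log n)/\sqrt n$ of the normal law with the same covariance. Apply it to the first $J$ coordinates, with $B\lesssim\sqrt J$, and complete the normal vector using its conditional law. We obtain $\bar G\sim N(0,\Sigma)$ with
$$\|(G-\bar G)_{\le J}\|_2=o_P(1).$$
By Hoeffding's inequality and the Gaussian tail bound, $\max_j|G_j-\bar G_j|=O_P(\sqrt{\log n})$. The vector $Z=\Sigma^{-1}\bar G$ is standard normal for the chosen inner product.

Take $\tau$ and $\theta$ as in (B3). By (3.2) and the choice of $\bar k_n$,
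$$\sqrt n\|\theta_{>J}\|_1\lesssim k(k/J)^{\alpha-1/2}=o(\phi/\sqrt{\log n}).$$
Consequently,
$$\sqrt n\|\theta_{0,>J}\|_2\le\sqrt n\|h\|_2+\sqrt n\|\theta_{>J}\|_1=o(\phi).$$
Split $h=h_{\le J}+\theta_{>J}-\theta_{0,>J}$. The three contributions to $\sqrt n(G-\bar G)^\top h$ are, respectively,
$$o_P(\sqrt\phi),\qquad o_P(\phi),\qquad O_P(\sqrt n\|\theta_{0,>J}\|_2)=o_P(\phi).$$
All three bounds are uniform. The last follows from Chebyshev's inequality applied to a single random variable. Finally,
$$\|h\|_1\le\sqrt J\|h\|_2+\|\theta_{>J}\|_1+\|\theta_{0,>J}\|_1\to0,$$
so the remainder in (B.1) is $o(\phi)$. This proves (B3), and Theorem 2.2 and Corollary 2.2 apply. ∎
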